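\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On empirical processes when the central limit theorem holds for every bounded function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a stationary time series satisfies the central limit theorem for every bounded measurable function, and that nothing else is known about its dependence. We determine what follows for the empirical process. For a given marginal law, a countable, uniformly bounded class is Donsker for all such series if and only if, up to null sets, it lies in a ball of a reproducing kernel Hilbert space with a bounded kernel. For every countable, uniformly bounded class we also find the worst possible order of the supremum. For the Kolmogorov--Smirnov statistic and the uniform law on $[0,1]^d$, it is $(\log n)^d$. On the scale of a finite-dimensional estimator, equicontinuity is automatic for bounded families that satisfy Huber's $L^1$-Lipschitz condition, which gives the usual expansions of the corresponding plug-in statistics. The positive results require neither stationarity, nor Gaussian limits, nor the rate $\sqrt n$.
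\par\medskip
\noindent\emph{Key words:} asymptotic equicontinuity; Donsker class; estimated parameter; factorization theorem; reproducing kernel; serial dependence.
\end{abstract}

\section{Introduction}

The empirical process of a stationary time series $X_1,X_2,\ldots$ with marginal law $P$ is
\[
 \G_n f=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(X_i)-Pf\bigr),\qquad Pf=\int f\,dP .
\]
One of its main uses is to reduce a nonlinear statistic to a linear one. The textbook example is the mean absolute deviation about the sample mean $\bar X_n$. With $f_u(x)=|x-u|$ and $\mu=\E X_1$, \citet{pollard} and \citet[Example~19.25]{vdv} first replace $\G_nf_{\bar X_n}$ by $\G_nf_\mu$ and then apply the central limit theorem. The method thus has two ingredients: a limit theorem for each fixed $f$, and asymptotic equicontinuity in $f$.

For dependent data, the second ingredient has been established for one dependence structure at a time, often under stronger assumptions than the first. See \citet{dmr95} for absolute regularity, and \citet{ap}, \citet{buecher}, \citet{rio}, \citet{mohr} and \citet{ss} for strong mixing. Some results are not tied to a mixing condition. \citet{ddv} obtain Donsker's theorem from the central limit theorem for Lipschitz functions, combined with a fourth moment bound and some regularity of the marginal law. \citet{rw} pass from Donsker's theorem to classes of functions of bounded variation.

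\citet{segers} showed that, for the mean absolute deviation, the second ingredient can be dropped. He uses the piecewise linear form of $f_u$ to expand the statistic under ergodicity alone, so that a joint limit theorem for two averages determines its limit law. This suggests a general question: how much equicontinuity is already contained in the limit theorem for fixed functions? We know of no general answer in the literature.

We answer the question when the limit theorem is available for every bounded measurable function. First, it implies equicontinuity on the scale of a finite-dimensional estimator, for bounded and possibly discontinuous families that satisfy the $L^1$-Lipschitz condition of \citet{huber}. Huber's theorem on consistent Z-estimators then holds with no further assumption on the dependence (Section~\ref{sec:exp}). Second, a countable, uniformly bounded class is Donsker for all such series with marginal law $P$ precisely when it lies, up to null sets, in a ball of a reproducing kernel Hilbert space with a bounded kernel (Theorems~\ref{thm:hilbert} and~\ref{thm:iff}). Third, for any countable, uniformly bounded class, the worst possible order of $\sup_f|\G_nf|$ is determined by how well the class can be bracketed within such balls (Theorem~\ref{thm:order}). The positive results hold for arbitrary random probability measures, rates and limit laws. The first two results have versions for unbounded functions. All counterexamples are absolutely regular.

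The tools come from functional analysis. We use the factorization method of \citet{nikishin} and \citet{maurey}, the gliding hump argument behind Nikodym's convergence theorem, and the separation argument of \citet{pietsch}. The role of ellipsoids in tightness goes back to \citet{sazonov}. Classes contained in suitable Hilbert balls are known to be Donsker under independence \citep{marcus} and under strong mixing \citep[Chapter~8]{rio}, where variance bounds are available. Here no such bound is assumed, and the condition is shown to be necessary.

\section{Asymptotic expansion}
\label{sec:exp}

Let $P$ be a probability measure on a space $S$ with a countably generated $\sigma$-field. Functions on $S$ are understood to be measurable. Let $P_n$ be random probability measures on $S$, let $0<r_n\to\infty$, and put
\[
 Z_n=r_n(P_n-P).
\]
Let $H:S\to[1,\infty)$ satisfy $PH<\infty$ and $P_nH<\infty$ almost surely.

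\medskip
\noindent\textbf{Condition $L(H)$.} \emph{For every $f$ with $|f|\le H$, the sequence $Z_nf$ converges in distribution. The limit is zero if $P|f|=0$.}
\medskip

The second requirement is automatic for the empirical measure of variables with law $P$. It is also automatic if all limits are centred, because $|Z_n(f\1_N)|\le Z_n(H\1_N)$ when $P(N)=0$. Condition $L(H)$ holds for stationary strongly mixing series if $H(X_1)$ satisfies the quantile condition of \citet{dmr94}. Condition $L(1)$ is also delivered by the standard limit theorems for Latin hypercube samples \citep{owen}, for particle filters \citep{delmoral} and, at a slower rate, for Gaussian series with long memory \citep{taqqu}.

For $e=(e_j)_{j\ge1}:S\to\ell_2$, write $|e|=(\sum_je_j^2)^{1/2}$ and $Ze=(Ze_j)_{j\ge1}$. Any separable Hilbert space may take the place of $\ell_2$. The first lemma is a form of the Nikishin--Maurey theorem. We include a proof, since we need the uniformity of the bound. The truncation in it is familiar from proofs of Grothendieck's inequality \citep{blei}.

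\begin{lemma}
\label{lem:fact}
Let $Z$ be a random finite signed measure on $S$, and let $t,\eta>0$ be such that $\Pr[|Zf|>t]\le\eta$ whenever $|f|\le1$. There is a universal constant $C$ such that, if $|e|\le1$,
\[
 \Pr[|Ze|>\lambda]\le2\eta+C\sqrt{t/\lambda},\qquad\lambda>0 .
\]
\end{lemma}

\begin{proof}
Call an event $A$ of positive probability bad if there exists $f$ with $|f|\le1$ and $\Pr(A)\,|Zf|>t$ on $A$. Take a maximal family of disjoint bad events $A_j$, with associated functions $f_j$. The family is at most countable. For independent random signs $\sigma_j$, the function $f=\sum_{j\le m}\sigma_j\Pr(A_j)f_j$ is bounded by one. On $A_j$, $j\le m$, changing $\sigma_j$ changes $Zf$ by more than $2t$, so that $|Zf|>t$ for at least half of the choices of signs. Hence $\sum_j\Pr(A_j)\le2\eta$.

Let $\Omega_0$ be the complement of $\bigcup_jA_j$. By maximality, we have $\Pr(\Omega_0\cap\{|Zf|>\lambda\})\le t/\lambda$ whenever $|f|\le1$. Therefore
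\begin{equation}
\label{eq:half}
 \E\bigl[|Zf|^{1/2};\Omega_0\bigr]\le2\sqrt t,\qquad |f|\le1 .
\end{equation}
Let $\Omega_R$ be the part of $\Omega_0$ on which the total variation of $Z$ is at most $R$, and put
\[
 K=\sup_{|e|\le1}\E\bigl[|Ze|^{1/2};\Omega_R\bigr]\le\sqrt R .
\]
By monotone convergence, the supremum may be restricted to maps $e$ with finitely many nonzero coordinates. Fix one. Let $\xi$ be a standard normal vector independent of $Z$, and split
\[
 \xi\cdot e=b_\xi+c_\xi,\qquad b_\xi=(\xi\cdot e)\,\1\{|\xi\cdot e|\le M\}.
\]
The map $x\mapsto(\xi\mapsto c_\xi(x))$ takes its values in the $L^2$ space of the law of $\xi$, and its norm is at most $\sqrt3/M$. With $\kappa=\E|\xi_1|^{1/2}$, we have
\[
 \kappa|Ze|^{1/2}=\E_\xi|Z(\xi\cdot e)|^{1/2}
 \le\E_\xi|Zb_\xi|^{1/2}+\bigl(\E_\xi|Zc_\xi|^2\bigr)^{1/4}.
\]
Integrate over $\Omega_R$. By \eqref{eq:half} and the definition of $K$,
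\[
 \kappa K\le2\sqrt{Mt}+(\sqrt3/M)^{1/2}K .
\]
A large universal $M$ gives $K\le C\sqrt t$. Let $R\to\infty$ and apply Markov's inequality.
\end{proof}

The next lemma allows the function to be vector-valued and to vary with $n$. All positive results in the paper rest on it.

\begin{lemma}
\label{lem:key}
Assume $L(H)$. If $e^{(n)}:S\to\ell_2$ satisfy $|e^{(n)}|\le H$, then $|Z_ne^{(n)}|=O_p(1)$. If moreover $P|e^{(n)}|\to0$, then $|Z_ne^{(n)}|=o_p(1)$.
\end{lemma}

\begin{proof}
Put $W_nf=Z_n(Hf)$ and $\|Y\|_0=\E\min(1,|Y|)$. The functional $\|\cdot\|_0$ is subadditive, and $\|W_nf\|_0$ converges for every bounded $f$.

\emph{Step 1: uniform boundedness.} Fix $\eta>0$. The sets
\[
 \bigl\{f:\ \Pr[|W_nf|>m]\le\eta/2\text{ for all }n\bigr\},\qquad m=1,2,\ldots,
\]
are closed in the Banach space of bounded functions, and they cover it. By Baire's theorem, one of them contains a ball. Taking differences, we find $t$ such that $\Pr[|W_nf|>t]\le\eta$ for all $n$ and all $|f|\le1$. By Lemma~\ref{lem:fact}, the family
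\begin{equation}
\label{eq:tight}
 \{|W_ne|:\ n\ge1,\ |e|\le1\}
\end{equation}
is bounded in probability. This proves the first statement.

\emph{Step 2: disjoint supports.} Let $|f_k|\le1$ have disjoint supports and let $n(k)\to\infty$. We claim that $\|W_{n(k)}f_k\|_0\to0$. If not, we may assume that $\|W_{n(k)}f_k\|_0>3\eps$ for all $k$ and some $\eps>0$.

Put $a_k=\lim_n\|W_nf_k\|_0$. Given $\eta>0$, Step~1 applied to $e=(f_k)_k$ provides $\lambda$ such that $\Pr[\sum_k(W_nf_k)^2>\lambda^2]\le\eta$ for all $n$. By the Cauchy--Schwarz inequality, the average of $a_k$ over any $m$ distinct indices is at most $\eta+\lambda/\sqrt m$. It follows that $a_k\to0$. Also, for fixed $n$, we have $W_nf_k\to0$ almost surely as $k\to\infty$. We can therefore choose $k_1<k_2<\cdots$ recursively such that
\[
 a_{k_j}<\eps2^{-j},\qquad \|W_{n(k_l)}f_{k_j}\|_0<\eps2^{-j}\quad(l\ne j).
\]
The function $f=\sum_{j\text{ even}}f_{k_j}$ is bounded by one. But $\|W_{n(k_l)}f\|_0$ is at most $\eps$ for odd $l$ and at least $2\eps$ for even $l$. This contradicts $L(H)$.

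\emph{Step 3: vanishing functions.} Let $|f_n|\le1$ and $P|f_n|\to0$. We claim that $\|W_nf_n\|_0\to0$. Suppose not. Along a subsequence, $\|W_nf_n\|_0$ is bounded away from zero and $f_n\to0$ outside a $P$-null set $N$. Since $|W_n(f_n\1_N)|\le W_n\1_N=o_p(1)$, we may assume after relabelling that $f_n\to0$ everywhere and that $\|W_nf_n\|_0>3\eps$ for all $n$.

By Step~1, there exists $\delta>0$ such that $\|W_ng\|_0\le\eps$ for all $n$ and all $|g|\le\delta$. The sets $A_n=\bigcup_{m\ge n}\{|f_m|>\delta\}$ decrease to the empty set. Choose $n(1)<n(2)<\cdots$ such that
\[
 \|W_{n(k)}(f_{n(k)}\1_{A_{n(k+1)}})\|_0\le\eps .
\]
The functions $g_k=f_{n(k)}\1_{A_{n(k)}\setminus A_{n(k+1)}}$ have disjoint supports and satisfy $\|W_{n(k)}g_k\|_0>\eps$, contrary to Step~2.

\emph{Step 4: conclusion.} If $P|e^{(n)}|\to0$, then Step~3 gives
\[
 \sup_{|f|\le1}\bigl\|Z_n(|e^{(n)}|f)\bigr\|_0\to0 .
\]
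Apply Lemma~\ref{lem:fact} to the measure $f\mapsto Z_n(|e^{(n)}|f)$ and the map $e^{(n)}/|e^{(n)}|$, with $0/0=0$. For large $n$, both $t$ and $\eta$ can be taken arbitrarily small.
\end{proof}

Let $\Theta\subset\R^d$ be a neighbourhood of $\theta_0$, and let $f_\theta$, $\theta\in\Theta$, be real functions on $S$. Assume that there are a constant $K$ and functions $\omega_{\theta,\delta}$ such that, for all $\theta\in\Theta$ and $\delta>0$,
\begin{equation}
\label{eq:huber}
 |f_\theta-f_{\theta_0}|\le H,\qquad
 \sup_{\theta'\in\Theta,\,|\theta'-\theta|\le\delta}|f_{\theta'}-f_\theta|\le\omega_{\theta,\delta},\qquad
 P\omega_{\theta,\delta}\le K\delta .
\end{equation}
This condition involves only the law $P$. Where a supremum is not measurable, probabilities are outer probabilities.

\begin{theorem}
\label{thm:exp}
Under $L(H)$ and \eqref{eq:huber},
\[
 \sup_{\theta\in\Theta}\frac{|Z_n(f_\theta-f_{\theta_0})|}{1+r_n|\theta-\theta_0|}=o_p(1),\qquad n\to\infty .
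\]
\end{theorem}

\begin{proof}
We may assume that $\theta_0=0$, $f_0=0$ and $\omega_{\theta,\delta}\le2H$. Fix $\eps\in(0,1)$. As in \citet{huber}, we use a grid whose mesh grows with the distance to the origin. For $j\ge0$, cover $\{\theta\in\Theta:r_n|\theta|\le2^j\}$ by $N$ balls of radius $\eps2^j/r_n$ with centres $\theta_{jl}$ in that set. The number $N$ depends only on $\eps$ and $d$. Let $\omega_{jl}$ be the corresponding majorants in \eqref{eq:huber}.

Collect all functions $2^{-j}f_{\theta_{jl}}$ and $2^{-j}\omega_{jl}$ in one map $e^{(n)}$. Then $|e^{(n)}|^2\le7NH^2$ and
\[
 P|e^{(n)}|\le N\sum_{j\ge0}2^{-j}\min\bigl(2K2^j/r_n,\,3PH\bigr)\to0 .
\]
By Lemma~\ref{lem:key}, $|Z_ne^{(n)}|=o_p(1)$.

Given $\theta$, take the least $j\ge0$ with $r_n|\theta|\le2^j$, and take a ball of that level that contains $\theta$. We have
\[
 |Z_nf_\theta|\le|Z_nf_{\theta_{jl}}|+|Z_n\omega_{jl}|+2r_nP\omega_{jl}
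 \le2^{j+1}\bigl(|Z_ne^{(n)}|+K\eps\bigr).
\]
Since $2^j\le2(1+r_n|\theta|)$ and $\eps$ is arbitrary, the result follows.
\end{proof}

Suppose that $f_{\theta_0}$ is integrable under $P$ and $P_n$, and put $D(\theta)=Pf_\theta$. For any consistent estimator $\hat\theta_n$ of $\theta_0$, Theorem~\ref{thm:exp} gives
\begin{equation}
\label{eq:plug}
 P_nf_{\hat\theta_n}=D(\hat\theta_n)+(P_n-P)f_{\theta_0}+o_p\bigl(r_n^{-1}+|\hat\theta_n-\theta_0|\bigr).
\end{equation}
The function $D$ need not be differentiable. For $f_\theta(x)=|x-\theta|$, its kink at an atom of $P$ produces the non-Gaussian limit found by \citet{segers}. Condition~\eqref{eq:huber} also holds for $f_\theta(x)=\1\{x\le\theta\}$ if the distribution function is Lipschitz near $\theta_0$. It holds for the scores of quantile regression if the covariates and the conditional densities are bounded.

\begin{corollary}
Assume $L(H)$. Let $f_\theta$ take values in $\R^d$, with coordinates satisfying \eqref{eq:huber} and with $|f_{\theta_0}|\le H$. Suppose that $D(\theta_0)=0$ and that $D$ has an invertible derivative $V$ at $\theta_0$. If $\hat\theta_n\to\theta_0$ in probability and $P_nf_{\hat\theta_n}=o_p(r_n^{-1})$, then
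\[
 r_n(\hat\theta_n-\theta_0)=-V^{-1}Z_nf_{\theta_0}+o_p(1),
\]
and this sequence converges in distribution.
\end{corollary}

\begin{proof}
Put $h_n=r_n(\hat\theta_n-\theta_0)$. By \eqref{eq:plug}, $Vh_n+Z_nf_{\theta_0}=o_p(1+|h_n|)$. By the Cram\'er--Wold device, $Z_nf_{\theta_0}$ converges in distribution. Hence $h_n=O_p(1)$, and the expansion follows.
\end{proof}

\section{Weak convergence}

We turn to uniformity over a fixed class $\F$, and write $\|Z\|_\F=\sup_{f\in\F}|Zf|$. The \emph{ellipsoid} generated by $e:S\to\ell_2$ is
\[
 \El(e)=\{a\cdot e:\ a\in\ell_2,\ |a|\le1\}.
\]
It is the unit ball of the reproducing kernel Hilbert space with kernel $k(x,y)=e(x)\cdot e(y)$. We show that weak convergence is automatic on ellipsoids (Subsection~\ref{ss:suff}), prove the converse (Subsection~\ref{ss:nec}), and measure the extent of the failure for other classes (Subsection~\ref{ss:order}).

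\subsection{Ellipsoids, arbitrary limit laws}
\label{ss:suff}

\begin{theorem}
\label{thm:hilbert}
Assume $L(H)$ and let $|e|\le H$. Then $Z_ne$ converges in distribution in $\ell_2$, and $Z_n$ converges weakly in $\ell^\infty(\El(e))$ to a tight limit.
\end{theorem}

\begin{proof}
Finitely many coordinates of $Z_ne$ converge jointly by the Cram\'er--Wold device. Put $e^{>m}=(e_j)_{j>m}$. By dominated convergence, $P|e^{>m}|\to0$. By Lemma~\ref{lem:key}, $|Z_ne^{>m_n}|=o_p(1)$ for every sequence $m_n\to\infty$. Hence
\[
 \lim_{m\to\infty}\limsup_{n\to\infty}\Pr[|Z_ne^{>m}|>\eps]=0,\qquad\eps>0 .
\]
Thus $Z_ne$ is tight in $\ell_2$ and converges in distribution. For each $f\in\El(e)$, choose $a_f$ with $f=a_f\cdot e$ and $|a_f|\le1$. The map $z\mapsto(a_f\cdot z)_f$ from $\ell_2$ to $\ell^\infty(\El(e))$ is continuous, and it sends $Z_ne$ to $Z_n$.
\end{proof}

By scaling, the theorem applies to every bounded $e$ under $L(1)$. In particular, the normalized maximum mean discrepancy $|Z_ne|$ has a limit law. The class behind the mean absolute deviation is also covered. Indeed,
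\[
 |x-u|-|x|=\int_0^u\operatorname{sign}(v-x)\,dv,\qquad|u|\le1,
\]
so these functions lie in the ellipsoid generated by $e(x)=\operatorname{sign}(\cdot-x)\in L^2[-1,1]$. The equicontinuity used in the textbook argument is therefore a consequence of the central limit theorem for bounded functions.

\begin{corollary}
\label{cor:Lq}
If $S=[0,1]^d$ and $L(1)$ holds, then the process $t\mapsto Z_n([0,t])$ converges in distribution in $L^q([0,1]^d)$ for every $1\le q<\infty$.
\end{corollary}

\begin{proof}
We may assume that $q\ge2$ and replace $[0,t]$ by $[0,t)$, which changes the process only on a Lebesgue null set of $t$. For a dyadic box $Q$ with sides $2^{-j_1},\ldots,2^{-j_d}$, put $e_Q=2^{-|j|/(2q)}\1_Q$, where $|j|=j_1+\cdots+j_d$. Then $|e|$ is bounded.

The binary digits of $t$ express $[0,t)$ as a disjoint union of boxes $Q_j(t)$, at most one of each shape $j$. A given box of shape $j$ is used for a set of $t$ of measure at most $2^{-|j|}$. Hence the linear map $z\mapsto\sum_j2^{|j|/(2q)}z_{Q_j(\cdot)}$ from $\ell_2$ to $L^q$ has norm at most $\sum_j2^{-|j|/(2q)}<\infty$. It sends $Z_ne$ to the process in question.
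\end{proof}

\subsection{Stationary time series, the converse}
\label{ss:nec}

For $2\le p\le\infty$, let $\mathcal C_p(P)$ be the collection of stationary series with marginal law $P$ such that $\G_nf$ has a centred normal limit, possibly degenerate, for every $f\in L^p(P)$. A class $\F$ is \emph{Donsker} for a series if $\G_n$ converges weakly in $\ell^\infty(\F)$ to a tight Gaussian process.

Write $\ip uf=P(uf)$ and $\|u\|_\F=\sup_{f\in\F}|\ip uf|$. Densities and norms $\|\cdot\|_p$ are taken with respect to $P$. The first lemma, which follows the argument of \citet{pietsch}, produces either an ellipsoid or a random perturbation that is small on each fixed function. The second one turns such perturbations into a time series.

\begin{lemma}
\label{lem:alt}
Let $2\le p\le\infty$, let $s>0$, and let $\U$ be a set of bounded functions. At least one of the following statements holds.
\begin{enumerate}
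\item[(A)] There is a random element $u$ of $\U$, taking finitely many values, such that $\E\ip ug^2\le s^2\|g\|_p^2$ for all $g\in L^p(P)$.
\item[(B)] There is a map $e:S\to\ell_2$ with $\|\,|e|\,\|_p\le1$ such that $|\ip ue|\ge s$ for all $u\in\U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\U$ is not empty. The unit ball $B$ of $L^p(P)$ is a weakly compact subset of the separable space $L^2(P)$. The functions $g\mapsto\ip ug^2$, $u\in\U$, belong to $C(B)$. If (A) fails, their convex hull does not meet the open convex set $\{\phi\in C(B):\max\phi<s^2\}$. By the theorems of Hahn--Banach and Riesz, there is a probability measure $\lambda$ on $B$ such that
\[
 q(u):=\int_B\ip ug^2\,d\lambda(g)\ge s^2,\qquad u\in\U .
\]
The quadratic form $q$ on $L^2(P)$ has trace $\int Pg^2\,d\lambda(g)\le1$. Hence $q(u)=\sum_j\ip u{e_j}^2$ for some $e$ with $P|e|^2\le1$. For bounded $w$ and an orthonormal basis $(\chi_i)$ of $L^2(P)$,
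\[
 P(w^2|e|^2)=\sum_iq(w\chi_i)=\int_BP(w^2g^2)\,d\lambda(g)\le\|w^2\|_{(p/2)'},
\]
where $(p/2)'$ is the conjugate exponent of $p/2$. By duality, $\|\,|e|^2\|_{p/2}\le1$.
\end{proof}

\begin{lemma}
\label{lem:real}
Let $2\le p\le\infty$ and let $\F$ be countable and bounded in $L^p(P)$. For $k\ge1$, let $n_k\ge k^32^{k+1}$ be an integer, let $c_k\ge1$, and let $\rho_k$ be a random bounded probability density taking finitely many values. Suppose that $\E\rho_k=1$ almost everywhere and that, for a constant $K$,
\begin{gather}
\label{eq:small}
 n_k\,\E\ip{\rho_k-1}g^2\le K\|g\|_p^2\quad(g\in L^p(P)),\qquad
 \sup_{f\in\F}P(\rho_kf^2)\le K,\\
\label{eq:large}
 \Pr\bigl[\sqrt{n_k}\,\|\rho_k-1\|_\F>k^4c_k\bigr]\to1,\qquad k\to\infty .
\end{gather}
Then $\mathcal C_p(P)$ contains an absolutely regular series for which $\|\G_{n_k}\|_\F/c_k\to\infty$ in probability.
\end{lemma}

\begin{proof}
We concatenate independent cycles. With probability $\pi_k=k/n_k$, a cycle has type $k\ge1$ and length $m_k=\lceil n_k/k^3\rceil$. It then receives an independent copy of $\rho_k$, and its observations are drawn independently from that density. With the remaining probability, which is at least $1/2$, the cycle consists of one observation from $P$. The mean cycle length $\bar m$ is finite, since $\pi_km_k\le2/k^2$.

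The type, the density and the position within the cycle form an irreducible, aperiodic, positive recurrent Markov chain on a countable set. Run it in its stationary regime. It is absolutely regular \citep[Theorem~3.2]{bradley}. So is $(X_i)$, because the observations are conditionally independent given the chain, each with a law determined by the current state. Let $\mathcal R$ be the $\sigma$-field generated by the types and endpoints of the cycles. Given $\mathcal R$, different cycles are independent and every $X_i$ has law $P$.

Let $g\in L^p(P)$ with $Pg=0$. Given $\mathcal R$, the sum of $g(X_i)$ over $l$ indices in a cycle of type $k$ has mean zero. By \eqref{eq:small} and $l\le n_k$, its variance is at most
\begin{equation}
\label{eq:var}
 lPg^2+Kl^2\|g\|_p^2/n_k\le(1+K)\,l\,\|g\|_p^2 .
\end{equation}
The last bound holds for the cycles with a single observation from $P$ too. The sums over the complete cycles after time zero are thus independent, identically distributed, centred and square integrable. The contributions of the two incomplete cycles to $\sum_{i\le n}g(X_i)$ are $O_p(1)$ by stationarity. The number of complete cycles, divided by $n$, tends to $1/\bar m$. By Anscombe's theorem, the series belongs to $\mathcal C_p(P)$.

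With probability tending to one, the first $\lfloor n_k/(2\bar m)\rfloor$ cycles starting after time zero fit into $\{1,\ldots,n_k\}$. Since $n_k\pi_k\to\infty$, one of them has type $k$ with probability tending to one. Let $J$ be the first such cycle and let $\rho$ be its density. By \eqref{eq:large}, with probability tending to one we can choose $f^*\in\F$, as a function of $\rho$ only, such that
\[
 m_k|\ip{\rho-1}{f^*}|\ge kc_k\sqrt{n_k}.
\]
Condition on $\mathcal R$ and $\rho$. The sum of $f^*(X_i)-Pf^*$ over $J$ has mean $m_k\ip{\rho-1}{f^*}$ and variance at most $Kn_k$. The sum over the other indices in $\{1,\ldots,n_k\}$ has mean zero and, by \eqref{eq:var}, variance $O(n_k)$. Hence $\|\G_{n_k}\|_\F\ge kc_k-O_p(1)$.
\end{proof}

\begin{theorem}
\label{thm:iff}
Let $2\le p\le\infty$ and let $\F$ be countable and bounded in $L^p(P)$. The following statements are equivalent.
\begin{enumerate}
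\item[(i)] $\F$ is Donsker for every series in $\mathcal C_p(P)$.
\item[(ii)] $\|\G_n\|_\F=O_p(1)$ for every absolutely regular series in $\mathcal C_p(P)$.
\item[(iii)] There is a map $e:S\to\ell_2$ with $|e|\in L^p(P)$ such that, for every $f\in\F$, the function $f-Pf$ is almost everywhere equal to a member of $\El(e)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (iii) implies (i) by Theorem~\ref{thm:hilbert} with $H=1+|e|$. Null sets play no role, as $\F$ is countable. Clearly, (i) implies (ii).

Assume (ii), and apply Lemma~\ref{lem:alt} to the set $\U$ of bounded $u$ with $Pu=0$ and $\|u\|_\F>1$. Suppose that (A) holds with $s=k^{-4}$ for every $k$, with random elements $u_k$. For an independent random sign $\sigma$, put
\[
 \rho_k=1+\sigma k^4u_k/\sqrt{n_k},
\]
where $n_k\ge k^32^{k+1}$ is so large that $0\le\rho_k\le2$. Lemma~\ref{lem:real} applies with $c_k=1$ and contradicts (ii).

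Hence (B) holds for some $s$. By homogeneity, $|\ip uf|\le s^{-1}|\ip ue|$ for all $f\in\F$ and all bounded $u$ with $Pu=0$. For fixed $f$, the linear functional $\ip ue\mapsto\ip uf$ is therefore represented by a vector $a\in\ell_2$ with $|a|\le1/s$. The function $f-a\cdot e$ is orthogonal to all these $u$, so it is constant almost everywhere. Thus $f-Pf=a\cdot(e-Pe)$ almost everywhere, and (iii) holds with the map $(e-Pe)/s$.
\end{proof}

\begin{corollary}
A separable Banach space $E$ is isomorphic to a Hilbert space if and only if, for every $(S,P)$, every series in $\mathcal C_\infty(P)$ and every bounded $\phi:S\to E$, the sequence $\G_n\phi$ converges in distribution in $E$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:hilbert}. For the other, let $P$ charge every point of $S=\mathbb N$ and let $(\phi(i))_i$ be dense in the unit ball of $E$. Let $\F$ consist of the functions $y\circ\phi$, with $y$ in a countable norming subset of the dual unit ball. By Theorem~\ref{thm:iff}, after adding a constant coordinate and rescaling, $\F\subset\El(e)$ for a bounded $e$. Hence $\|\sum_ic_i\phi(i)\|\le|\sum_ic_ie(i)|$ for all $c\in\ell_1$. The assignment $e(i)\mapsto\phi(i)$ extends to a bounded operator from a closed subspace of $\ell_2$ to $E$. It is onto, since every element of $E$ has the form $\sum_ic_i\phi(i)$ with $c\in\ell_1$. Thus $E$ is isomorphic to a quotient of a Hilbert space.
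\end{proof}

\subsection{Bounded classes, exact order of growth}
\label{ss:order}

Let $|f|\le1$ for all $f\in\F$. Call a pair $(e,\eps)$ \emph{admissible} if every $f\in\F$ satisfies $f_-\le f\le f_+$ for some $f_-,f_+\in\El(e)$ with $P(f_+-f_-)\le\eps$. The number of brackets is not restricted. Define
\[
 \Gamma_\F(r)=1+\inf\Bigl\{\sup_{x\in S}|e(x)|+r\eps:\ (e,\eps)\text{ admissible}\Bigr\}.
\]
The duality below resembles the one between limited independence and sandwiching polynomials in \citet{bazzi}.

\begin{theorem}
\label{thm:order}
Let $|f|\le1$ for all $f\in\F$.
\begin{enumerate}
\item[(a)] Under $L(1)$, we have $\|Z_n\|_\F=O_p(\Gamma_\F(r_n))$.
\item[(b)] Let $\F$ be countable, let $b_n\ge1$, and suppose that $\Gamma_\F(\sqrt n)/b_n$ is unbounded. Then $\mathcal C_\infty(P)$ contains an absolutely regular series for which $\|\G_n\|_\F/b_n\to\infty$ in probability along a subsequence.
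\end{enumerate}
\end{theorem}

\begin{proof}
(a) For every probability measure $Q$ and every admissible pair with bounded $e$,
\begin{equation}
\label{eq:sand}
 \|Q-P\|_\F\le|(Q-P)e|+\eps .
\end{equation}
Take $Q=P_n$, choose a nearly optimal pair for $r_n$, and apply the first part of Lemma~\ref{lem:key} to $e/\Gamma_\F(r_n)$.

(b) Fix $n$ with $\tau:=\Gamma_\F(\sqrt n)/14\ge1$. Put $s=n^{-1/2}$ and $t=\tau s$. Apply Lemma~\ref{lem:alt}, with $p=\infty$, to
\[
 \U=\{\rho-1:\ \rho\text{ a bounded probability density},\ \|\rho-1\|_\F>t\}.
\]

We first exclude (B). Suppose that it holds, with $|e|\le1$ everywhere. If $\rho-1\in\U$, then $\kappa(\rho-1)\in\U$ whenever $t/\|\rho-1\|_\F<\kappa\le1$. It follows that every bounded probability density $\rho$ satisfies
\[
 \|\rho-1\|_\F\le t+\tau|\ip{\rho-1}e| .
\]
Thus, for $f\in\F\cup(-\F)$,
\[
 \sup_\rho\ \min_{|a|\le\tau}\ \ip{\rho-1}{f-a\cdot e}\le t .
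\]
The expression is affine in $\rho$, and it is affine and weakly continuous in $a$ on a weakly compact ball. By the minimax theorem \citep{fan}, one vector $a$ works for all $\rho$. Letting $\rho$ range over normalized indicators, we obtain
\[
 f\le a\cdot e+c\quad\text{almost everywhere},\qquad c=P(f-a\cdot e)+t,\quad|c|\le3\tau .
\]
Let $N$ be the union of the exceptional sets, a null set. Then $f_+=a\cdot e+c+5\tau\1_N$ dominates $f$ everywhere and $P(f_+-f)=t$. Moreover, $f_+\in\El(e')$ with $e'=\sqrt3\,\tau\,(e,3,5\cdot\1_N)$, and $|e'|<11\tau$. Lower brackets come from $-f$. The pair $(e',2t)$ is therefore admissible, so that $\Gamma_\F(\sqrt n)<1+13\tau\le14\tau$. This is a contradiction.

Hence (A) holds. There is a random bounded density $\rho$ with finitely many values such that $\|\rho-1\|_\F>t$ and $\E\ip{\rho-1}g^2\le s^2$ for $|g|\le1$. It remains to correct its mean $\bar\rho=\E\rho$, which satisfies $P|\bar\rho-1|\le s$. If $\bar\rho=1$ almost everywhere, put $\rho'=\rho$ and $\delta=0$. Otherwise put $h=1-1/\max(1,\bar\rho)$ and
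\[
 \delta=P(\rho h),\qquad
 \rho'=\rho(1-h)+\delta\,\frac{(1-\bar\rho)^+}{P(1-\bar\rho)^+}.
\]
Since $\E\delta=P(\bar\rho-1)^+=P(1-\bar\rho)^+$, the probability density $\rho'$ has mean one. Further, $P|\rho'-\rho|\le2\delta$. From $\delta=\ip{\rho-1}h+Ph$ and $Ph\le s$ we get $\E\delta^2\le4s^2$. Therefore
\[
 n\,\E\ip{\rho'-1}g^2\le25\|g\|_\infty^2,\qquad
 \sqrt n\,\|\rho'-1\|_\F>\tau-2\sqrt n\,\delta .
\]
Finally, choose increasing $n_k\ge k^32^{k+1}$ with $\Gamma_\F(\sqrt{n_k})\ge28k^4b_{n_k}$, and apply Lemma~\ref{lem:real} to the corresponding densities $\rho'$, with $c_k=b_{n_k}$.
\end{proof}

We compute the order for some classical classes of sets. The logarithms in the first case are those of the main triangle projection \citep{kp} and of the factorization norm of boxes \citep{mnt}.

\begin{corollary}
\label{cor:ex}
Let $P$ be uniform on $[0,1]^d$ and let $r\to\infty$.
\begin{enumerate}
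\item[(a)] For the indicators of the orthants $[0,t]$, we have $\Gamma_\F(r)\asymp(\log r)^d$.
\item[(b)] If $d\ge2$, then for the indicators of Euclidean balls, and also for those of convex Borel sets, we have $\Gamma_\F(r)\asymp r^{(d-1)/(d+1)}$.
\end{enumerate}
The same orders hold for the countable classes of orthants and balls with rational parameters.
\end{corollary}

\begin{proof}
\emph{Upper bounds.} In (a), put $e_Q=(m+1)^{d/2}\1_Q$ for the dyadic boxes $Q$ whose sides have length at least $2^{-m}$. Then $|e|=(m+1)^d$. An orthant with its corner on the grid is a disjoint union of at most $(m+1)^d$ such boxes, so its indicator lies in $\El(e)$. Hence $(e,d2^{-m})$ is admissible. Take $2^m\asymp r$.

In (b), bracket a convex set between the union of the dyadic cubes of side $2^{-m}$ that it contains and the union of those that it meets. Uniformly over convex sets, $O(2^{j(d-1)})$ dyadic cubes of side $2^{-j}$ meet both the set and its complement. Thus the bracket has size $O(2^{-m})$. Decompose either union into maximal dyadic cubes. The parent of such a cube, if there is one, meets both the set and its complement, so there are $O(2^{j(d-1)})$ cubes of side $2^{-j}$. For all dyadic cubes $Q$ of side $2^{-j}$, $j\le m$, put $e_Q=C2^{(j+m)(d-1)/4}\1_Q$. If $C$ is large, the indicators of both unions lie in $\El(e)$, while $|e|=O(2^{m(d-1)/2})$. Take $2^m\asymp r^{2/(d+1)}$.

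\emph{Lower bounds.} Identify the cube with the torus. Suppose that $|v|\le1$, that $Pv=0$, and that the Fourier coefficients of $v$ are $O(1/r)$ uniformly. Let $A$ be a set such that the indicator of each of its translates is, almost everywhere, a signed sum of at most $3^d$ members of $\F$. Let $U$ be uniform on the torus and put $v_U=v(\cdot-U)$. By \eqref{eq:sand} applied to the density $1+v_U$, and by Parseval's identity,
\begin{equation}
\label{eq:low}
 3^{-d}\int_Av\le\|v_U\|_\F\le|\ip{v_U}e|+\eps,\qquad
 \E|\ip{v_U}e|^2\le Cr^{-2}P|e|^2
\end{equation}
for every admissible pair with bounded $e$. Hence $\Gamma_\F(r)\ge cr\int_Av$ for some $c>0$. Restricting orthants or balls to rational parameters does not change $\|v_U\|_\F$.

In (a), take $A=[0,1/2]^d$, $m=\lfloor r^{1/d}/2\rfloor$ and
\[
 v(x)=\frac1r\prod_{i=1}^d\sum_{k=1}^m2\sin(2\pi kx_i).
\]
Then $r\int_Av=\bigl(\sum_{k\le m,\ k\text{ odd}}2/(\pi k)\bigr)^d\asymp(\log r)^d$.

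In (b), let $A$ be a ball of radius $1/4$. Its Fourier coefficients satisfy the classical bound $|\hat\1_A(\xi)|\le C|\xi|^{-(d+1)/2}$. Let $T$ be the operator of averaging over a ball of radius $\delta=r^{-2/(d+1)}$. The multiplier of $I-T$ satisfies $w_\xi\asymp\min(1,\delta^2|\xi|^2)$. Put $v=2^{-d}(I-T)^d\1_A$. Then $|v|\le1$, $Pv=0$, and $|\hat v(\xi)|\le C\delta^{(d+1)/2}=C/r$. Moreover,
\[
 \sum_\xi w_\xi|\hat\1_A(\xi)|^2=\int_A(1-T\1_A)\ge c\delta .
\]
The frequencies $|\xi|\le\eta/\delta$ contribute at most $C\eta\delta$ to this sum. Fix a small $\eta$. On the remaining frequencies, $w_\xi$ is bounded away from zero. Hence $\int_Av=2^{-d}\sum_\xi w_\xi^d|\hat\1_A(\xi)|^2\ge c'\delta$, as required.
\end{proof}

Thus, for the uniform law, the central limit theorem for all bounded functions implies that the Kolmogorov--Smirnov statistic is $O_p((\log n)^d)$, and it implies no bound of smaller order. For $d\ge2$, it implies that the empirical measure converges at the rate $n^{-1/(d+1)}$ uniformly over convex sets. That rate cannot be improved even for balls, although these form a Vapnik--Chervonenkis class.

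\begin{remark}
The upper bound in Corollary~\ref{cor:ex}(a) holds for every law on $\R^d$ with continuous margins: use a grid of marginal quantiles. Let $F_n$ and $F$ be the distribution functions of $P_n$ and $P$. Under $L(1)$, any remainder of order $\|F_n-F\|_\infty^{1+\eta}$, $\eta>0$, in the linearization of a statistical functional is then $o_p(r_n^{-1})$.
\end{remark}

\begin{remark}
Suppose that the rational orthants satisfied (iii) of Theorem~\ref{thm:iff} with $p=2$ and $P$ uniform. Then \eqref{eq:low} would hold with $\eps=0$ and the same $e$ for all $r$, which is impossible. Donsker's theorem can therefore fail for an absolutely regular series of uniform variables that satisfies the central limit theorem for every square integrable function. In particular, Corollary~\ref{cor:Lq} does not extend to the supremum norm.
\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:key} tests the limit theorem on irregular functions. Series for which a limit theorem is available only for smooth functions, as is common for dynamical systems, are not covered. For the particular function $|x-\theta|$, the expansion of \citet{segers} needs only ergodicity and holds almost surely, so it is not a special case of \eqref{eq:plug}.
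\end{remark}

\end{document}
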